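# Decomposed Mutual Information Estimation on Sampled Sources: Small Critics Stop at the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive lower bound on mutual information (MI) with $K$ candidates is at most $\log K$. Decomposed estimation (DEMI) splits one view into $L$ subviews and adds up conditional bounds, which raises the ceiling to $L\log K$. We determine how much of this gain critics of limited size can realize. We study sources in which $x$ is uniform over $N$ independent draws from a population and $y$ is sampled afresh given $x$. Let $B\ge\log N$ bound the number of subviews and the description length and range of the critics, and let $K\le N$. For any subviews, and with exact conditional negatives, the expected value of DEMI is at most
$$\log K+\mathrm{IB}\big(\log(N/K)\big)+O(\log B),$$
where $\mathrm{IB}$ is the information bottleneck curve of the population. For memoryless populations on finite alphabets and subexponential $B$, this bound, capped by the MI, gives the exact asymptotic rate. We also treat dot-product critics on arbitrary distributions. If such a critic reaches $V$ nats at temperature $\tau$ with unlimited negatives, an explicit decomposition with one negative per subview reaches $\tau^2V^3/27$. For $1\le V\le 1/(32\tau)$, this is optimal in the worst case up to a constant factor and an additive $O(\log KB)$.

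## 1 Introduction

Many self-supervised methods train encoders by maximizing a lower bound on the MI between two views. The usual bound, InfoNCE (Oord et al., 2018), asks a critic to identify the matching view among $K$ candidates. Its value is at most $\log K$, so the number of negatives must grow exponentially with the information to be captured.

Sordoni et al. (2021) proposed to avoid this cost with the chain rule. Their method, DEMI, reveals $x$ through increasingly informative subviews. At each step it contrasts the true $y$ with negatives drawn conditionally on what has already been revealed. The sum of $L$ such terms is still a lower bound on the MI, and it can be as large as $L\log K$. Their analysis concentrates on how to obtain or approximate the conditional negatives.

We grant a perfect conditional sampler and ask whether the method then meets its goal. *If a small critic captures the MI with exponentially many negatives, can some decomposition capture it with small critics and few negatives?*

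The answer is often no. Suppose that $x$ is one of $N$ random binary strings and that $y$ is a noisy copy with coordinatewise correlation $\rho$. If the strings are long enough, $y$ identifies $x$, and the dot product $\langle x,y\rangle$ is an excellent critic. Now reveal the coordinates of $x$ one at a time. A coordinatewise critic gains about $\rho^2/2$ nats per step. After roughly $\log_2N$ steps, however, the subview identifies $x$. From then on the conditional negatives have the same law as the positive, and nothing more can be gained. Only a fraction of order $\rho^2$ of the MI has been collected. The rest passed into the subviews in a form that the critic did not detect.

It is natural to hope that better subviews or deeper critics would avoid this loss. We prove that they cannot, unless the budget is a power of $N$.

We make three contributions.

- For an arbitrary population, we bound every decomposition of a sampled source by the information bottleneck curve, up to a term logarithmic in the budget (Theorem 1).
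- For finite memoryless populations and subexponential budgets, we obtain the exact trade-off between negatives and captured information (Theorem 2). For a broad family of sources, capturing all of the MI takes as many negatives with decomposition as without, on the exponential scale.
- For dot-product critics, we give a decomposition that works on every distribution and reuses the same encoders. We show that its loss is unavoidable in the worst case (Theorem 3).

No result relies on a computational hardness assumption.

## 2 Problem Setting

Logarithms are natural, spaces are standard Borel, and all maps are measurable.

### 2.1 Sampled Sources

Fix a *population* $p(x,y)$ and draw $D=(x^1,\dots,x^N)$ i.i.d. from $p(x)$. The *sampled source* $p_D$ draws $J$ uniformly from $\{1,\dots,N\}$, sets $X=x^J$, and draws $Y\sim p(y\mid X)$. Its MI satisfies
$$I_D(X;Y)\le\log N,\qquad \mathbb E_D\,I_D(X;Y)\le I(X;Y). \tag{1}$$
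This describes a corpus whose items are randomly augmented. It also models a distribution whose broad statistics are simple but whose support has no short description.

### 2.2 Decomposed Bounds

A *decomposition* consists of subviews $Z_1,\dots,Z_L$, critics $\phi_l(z_l,y)$, and candidate counts $1\le K_l\le K$. The subviews are independent of $Y$ given $J$. Each $Z_l$ determines $Z_{l-1}$, and $Z_0$ is constant. Subviews that are not nested are covered by letting $Z_l$ collect the first $l$ of them. Define
$$I_l=\mathbb E\log\frac{e^{\phi_l(Z_l,Y_1)}}{\frac1{K_l}\sum_{k=1}^{K_l}e^{\phi_l(Z_l,Y_k)}},\qquad I_{\mathrm{DEMI}}=\sum_{l=1}^LI_l, \tag{2}$$
where $Y_1=Y$ and the negatives $Y_2,\dots,Y_{K_l}$ are drawn independently from $p_D(y\mid Z_{l-1})$. Sordoni et al. (2021, Proposition 1) show that $I_l\le I_D(Z_l;Y\mid Z_{l-1})$. Hence $I_{\mathrm{DEMI}}\le I_D(X;Y)$. InfoNCE is the case $L=1$, $Z_1=X$. The same definitions apply to any joint distribution, with subviews generated from $X$.

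A decomposition has *budget* $B$, an integer, if

1. $L\le B$, and
2. every function $y\mapsto\phi_l(z,y)$ belongs to a class $\mathcal V$ of at most $e^B$ functions with values in $[-B,B]$.

The class $\mathcal V$ is fixed before $D$ is drawn. The subviews and the choice of a function for each $(l,z)$ may depend on $D$ arbitrarily.

For example, $\mathcal V$ can consist of all bounded-output networks of a given architecture whose weights and subview input together take $B$ bits. Cross-encoders are included, and training is unrestricted. Moving a critic by $1/B$ in supremum norm moves $I_l$ by at most $2/B$. A continuous class with a $1/B$-net of size $e^B$ is therefore covered at a cost of two nats.

### 2.3 The Information Bottleneck

The information bottleneck curve of the population (Witsenhausen & Wyner, 1975; Tishby et al., 1999) is
$$\mathrm{IB}(r)=\sup\{I(U;Y):\ U-X-Y,\ I(U;X)\le r\},$$
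where $U$ takes finitely many values. It is nondecreasing, concave by time sharing, and satisfies $0\le\mathrm{IB}(r)\le r$. Consequently,
$$\mathrm{IB}(r+s)\le\mathrm{IB}(r)+s\qquad(r,s\ge0). \tag{3}$$

## 3 The Limit of Decomposition

Without a budget, decomposition succeeds. Suppose $N$ is a power of two, and let $Z_l$ be the first $l$ bits of $J$. The ratio $p_D(y\mid z_l)/p_D(y\mid z_{l-1})$ is at most $2$. Taking its logarithm as the critic and applying Jensen's inequality gives
$$I_{\mathrm{DEMI}}\ge I_D(X;Y)-(\log_2N)/K.$$
These critics sum over large parts of $D$. Our main result describes what remains possible for critics that cannot store $D$.

**Theorem 1 (Bottleneck bound).** *Let $p(x,y)$ be any population, $2\le K\le N$, and $B\ge\max\{2,\log N\}$. For every rule that selects, after seeing $D$, a decomposition with budget $B$ and at most $K$ candidates per term,*
$$\mathbb E_D\,I_{\mathrm{DEMI}}\ \le\ \log K+\mathrm{IB}\Big(\log\frac NK\Big)+8\log B+11. \tag{4}$$

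The proof is in Sec. A.1. The term $\log K$ occurs once, although the sum in Eq. 2 has $L$ terms. Up to $O(\log B)$, anything beyond the InfoNCE ceiling must fit in a summary of $x$ that takes $\log(N/K)$ nats.

The proof follows the posterior probability of the true item as the subviews are revealed. Once that probability is appreciable, little information remains. Before that point, many items are still plausible, and a small critic cannot be tailored to them individually. We assemble the critics used in this first phase into a random variable $U$. Their total contrastive value gives a lower bound on $I(U;Y)$, and a counting argument gives an upper bound on $I(U;X)$. Both quantities are taken under the population, where the bottleneck curve relates them.

## 4 Attaining the Limit

### 4.1 Memoryless Populations

Let the population be the $n$-fold product of a fixed distribution on finite alphabets. Write $I_*$ and $\mathrm{IB}_*$ for the MI and the bottleneck curve of one coordinate.

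**Theorem 2 (Exact rate).** *Let $N=\lceil e^{nR}\rceil$ with $R>0$. Let $K\to\infty$ with $\frac1n\log K\to\kappa\in[0,R)$, and put*
$$C(R,\kappa)=\min\{I_*,\ \kappa+\mathrm{IB}_*(R-\kappa)\}.$$
*The following hold for values averaged over $D$ and divided by $n$.*

1. *The MI of the source tends to $\min\{I_*,R\}$. InfoNCE with budget $O(n)$ attains this rate with $N$ candidates. With $K$ candidates, its optimal rate is $\min\{I_*,\kappa\}$.*
2. *Decompositions with budget $e^{o(n)}$ and at most $K$ candidates per term have limiting rate at most $C(R,\kappa)$.*
3. *Every rate below $C(R,\kappa)$ is achieved with $K$ candidates, $n+1$ subviews and budget $O(n)$.*

The proof is in Sec. A.2. The construction reveals a noisy summary of one coordinate at a time, stops when about $K$ items remain plausible, and then reveals $x$.

With subexponentially many negatives, the optimal rate is exactly $\mathrm{IB}_*(R)$. InfoNCE has rate zero in this regime, so decomposition gives a real gain. But the quantity it reaches is the bottleneck curve, which can lie well below the MI.

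Suppose, for instance, that all single-coordinate probabilities are positive, and put $\delta=\sum_y\min_xp(y\mid x)>0$. The channel can be simulated from an erasure channel with erasure probability $\delta$, so $\mathrm{IB}_*(r)\le(1-\delta)r$. If $R\le I_*$, then
$$C(R,\kappa)\le R-\delta(R-\kappa)<R\qquad\text{for every }\kappa<R.$$
Capturing the full MI therefore takes $e^{nR-o(n)}$ negatives, just as it does without decomposition.

### 4.2 Dot-Product Critics

Contrastive systems commonly use $\psi(x,y)=\langle f(x),g(y)\rangle/\tau$, with unit vectors $f(x),g(y)\in\mathbb R^d$. As the number of negatives grows, the InfoNCE value of this critic tends to
$$I_\infty(\psi)=\mathbb E\big[\psi(X,Y)-\log\mathbb E_{Y'}e^{\psi(X,Y')}\big],$$
where $Y'$ is an independent draw from the marginal. For these critics we can determine the worst-case loss caused by decomposition.

**Theorem 3 (Dot-product critics).**

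1. *For any joint distribution and any such critic with $I_\infty(\psi)\ge V>0$, there is a decomposition with $\lceil V/\log2\rceil$ subviews and $K=2$ that satisfies*
$$I_{\mathrm{DEMI}}\ge\tau^2V^3/27.$$
*Each subview adds one bit $\operatorname{sign}\langle\omega_l,f(x)\rangle$ for a fixed vector $\omega_l$. The critic is that bit times a multiple of $\langle\omega_l,g(y)\rangle$.*

2. *Let $1\le V\le1/(32\tau)$, $K\ge2$, $B\ge10V$ and $n=\lfloor1/(8\tau^2V)\rfloor$. Fix any critic class $\mathcal V$ on $\{\pm1\}^n$ within budget $B$. There is a distribution on $\{\pm1\}^n\times\{\pm1\}^n$ for which $\psi(x,y)=\langle x,y\rangle/(n\tau)$ has $I_\infty(\psi)\ge V$, while every decomposition that uses $\mathcal V$, at most $B$ subviews and at most $K$ candidates satisfies*
$$I_{\mathrm{DEMI}}\le c_0\,(\tau^2V^3+\log K+\log B).$$
*Here $c_0$ is an absolute constant.*

The proof is in Sec. A.3. The fraction of $V$ that is guaranteed to survive is of order $(\tau V)^2$.

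If $V$ is comparable to $1/\tau$, then $O(V)$ conditional negatives recover a constant fraction of a value that costs InfoNCE at least $e^V$ candidates. These negatives are draws from the hash bucket of $x$.

At $V=\tau^{-2/3}$ and small $\tau$, the logarithmic barrier returns. A plain dot product captures $V$ nats, yet on the source of part 2 every decomposition needs $KB\ge e^{\Omega(V)}$ to capture a constant fraction of them.

## 5 Related Works

The bound we analyze is due to Sordoni et al. (2021), and a related conditional bound appears in Foster et al. (2020). Poole et al. (2019) compare variational bounds, Song & Ermon (2020) raise the InfoNCE ceiling using multiple positives, and Ryu et al. (2025) characterize InfoNCE with an unrestricted critic. McAllester & Stratos (2020) limit what can be certified from finitely many i.i.d. pairs. The obstruction here is different, since Eq. 2 is an exact expectation with a perfect conditional sampler. Telescoping and annealing methods (Rhodes et al., 2020; Brekelmans et al., 2022) use other intermediate distributions, which Theorem 1 does not cover.

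Tschannen et al. (2020) and Xu et al. (2020) emphasize the effect of restricting the critic or predictor. Krenn et al. (2013) show that a chain rule fails for a notion of computational entropy. To our knowledge, no earlier result bounds DEMI over all subviews for critics of limited size.

Several ingredients have precedents. Arora et al. (2017) show that small discriminators cannot distinguish a large sample from its population, and our counting argument has the same basis. Bottleneck-type curves govern storage in identification systems (Westover & O'Sullivan, 2008; Tuncel, 2009). There the rate constraint is imposed, whereas here it follows from the use of conditional negatives. The subviews in Theorem 3 are the hyperplane hashes of Charikar (2002), and its hard instance resembles those used for nearest-neighbor search (Andoni et al., 2017).

## 6 Conclusion

On a sampled source, decomposition with small critics is limited by the information bottleneck of the population. The limit is attained for finite memoryless populations, and it determines the worst-case loss for dot-product critics. Improving the conditional sampler cannot remove it, because the analysis already assumes an exact one.

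The term $8\log B$ makes Eq. 4 informative only when the source is much larger than the critic. It says nothing about networks that can memorize their training set. Our results concern the value of Eq. 2, and they do not address downstream accuracy or the variational, importance-sampled and boosted approximations of Sordoni et al. Whether their boosted objective, which uses marginal negatives, can learn features that exact conditioning misses is a natural next question.

## A Derivations

We use the inequalities of Donsker & Varadhan (1983) and Nguyen et al. (2010). For probability measures $P,Q$ and a bounded function $F$,
$$\mathbb E_PF+1-\mathbb E_Qe^F\ \le\ \mathbb E_PF-\log\mathbb E_Qe^F\ \le\ \mathrm{KL}(P\|Q). \tag{5}$$

### A.1 Proof of Theorem 1

Expectations include the draw of $D$. Pad the decomposition with terms having $K_l=1$, which contribute zero, so that $L=B$. Put
$$\theta=\frac1{52B^7},\qquad M=BK.$$
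If $N<1/\theta$, then Eq. 1 already gives Eq. 4. Assume $N\ge1/\theta$.

**Step 1: a finite record of each term.** At level $l$, let $v=\phi_l(Z_l,\cdot)$ and draw the $K_l-1$ negatives using fresh randomness. Let $s$ be the logarithm of the average of $e^v$ over these negatives, rounded up to a multiple of $1/B$. If $K_l=1$, take $s=0$. We call $(v,s,K_l)$ the *record* of the level and identify it with the function
$$F_l(y)=\log\frac{K_le^{v(y)}}{e^{v(y)}+(K_l-1)e^s}\ \le\ \log K.$$
There are at most $e^B(2B^2+1)K\le e^{4B}$ possible records. Rounding loses at most $1/B$ from each term of Eq. 2.

A *decoy* $F_l'$ is a fresh draw from the conditional law of $F_l$ given $(D,Z_{l-1})$. Given $(D,Z_{l-1})$ and the decoy's critic, $Y$ and the decoy's negatives are i.i.d. By symmetry, the softmax weight of $Y$ among them has mean $1/K_l$. Rounding up only lowers that weight, so $\mathbb Ee^{F_l'(Y)}\le1$. Therefore
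$$\mathbb E\,I_{\mathrm{DEMI}}\le1+\mathbb E\sum_{l=1}^B\Delta_l,\qquad \Delta_l=F_l(Y)+1-e^{F_l'(Y)}. \tag{6}$$

**Step 2: the late levels.** Let $\mu_l(j)=\Pr(J=j\mid D,Z_l)$ and $m_l=\mu_l(J)$. Let $\sigma$ be the first $l\in\{0,\dots,B\}$ with $m_l>\theta/K$, or $\infty$ if there is none. Define
$$T=\begin{cases}B&\text{if }\sigma=\infty,\\ \sigma&\text{if }\sigma<\infty\text{ and }m_\sigma\le\theta,\\ \sigma-1&\text{if }\sigma<\infty\text{ and }m_\sigma>\theta.\end{cases}$$
Since $m_0=1/N\le\theta$, we have $T\ge0$. In every case $m_T\le\theta$, and $m_{T-1}\le\theta/K$ whenever $T\ge1$. Set
$$\Lambda=\big\lfloor\min\{\log K,\ \log(\theta/m_T)\}\big\rfloor\in\{0,\dots,\lfloor\log K\rfloor\}.$$

The event $\{\sigma<l\}$ is determined by $(D,Z_{l-1},J)$. Given $(D,Z_{l-1},J,Y)$, Bayes' rule shows that the law of $(Z_l,F_l)$ has density $\mu_l(J)/\mu_{l-1}(J)$ relative to its law given only $(D,Z_{l-1})$. The latter law generates the decoy. Applying Eq. 5 conditionally gives
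$$\mathbb E[\mathbf 1_{\sigma<l}\,\Delta_l]\le\mathbb E\Big[\mathbf 1_{\sigma<l}\log\frac{m_l}{m_{l-1}}\Big].$$
Summing over $l$ bounds the levels after $\sigma$ by $\mathbb E[\mathbf 1_{\sigma<\infty}\log(1/m_\sigma)]$. When $\sigma<\infty$, there are two cases.

- If $m_\sigma\le\theta$, then $T=\sigma$ and $\log(1/m_\sigma)\le\Lambda+1+\log(1/\theta)$.
- If $m_\sigma>\theta$, then $\log(1/m_\sigma)\le\log(1/\theta)$ and $\Lambda=\lfloor\log K\rfloor$. The one additional level after $T$ contributes $\Delta_\sigma\le\log K+1\le\Lambda+2$.

It follows that
$$\mathbb E\sum_{l>T}\Delta_l\le\mathbb E\Lambda+2+\log(1/\theta). \tag{7}$$

**Step 3: the early levels form one critic.** At each level, draw $M-1$ independent decoys $F_{l,1}',\dots,F_{l,M-1}'$ and put
$$Q_l(y)=\frac{Me^{F_l(y)}}{e^{F_l(y)}+\sum_ie^{F_{l,i}'(y)}}.$$
Let $U$ consist of $T$ and all true and decoy records at levels $l\le T$. Define
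$$\Psi(U,y)=\sum_{l\le T}\log Q_l(y)\ \le\ B\log M\ \le\ 2B^2.$$
Since $-\log t\ge1-t$ and $e^{F_l}/M\le1/B$,
$$\log Q_l\ge F_l+1-\frac1B-\frac1M\sum_ie^{F_{l,i}'}.$$
Each decoy has the same joint law with $(T,Y)$ as $F_l'$. Hence
$$\mathbb E\sum_{l\le T}\Delta_l\le\mathbb E\Psi(U,Y)+1. \tag{8}$$

Given $D$, $Z_{l-1}$ and all earlier records, the $M$ records at level $l$ are i.i.d. For fixed $y$, the conditional mean of $Q_l(y)$ is therefore one. Thus
$$\mathbb E\prod_{l\le t}Q_l(y)=1\qquad\text{for every fixed }t\text{ and }y. \tag{9}$$

**Step 4: the records reveal little about $X$.** After averaging over $D$, the pair $(X,Y)$ has the population law and $U-X-Y$ is a Markov chain. For $u$ of positive probability and an integer $0\le k\le\log K$, define
$$E_{u,k}=\Big\{x:\ \frac{\Pr(U=u\mid X=x)}{\Pr(U=u)}>Ne^{-k}\Big\}.$$
For other $u$, let $E_{u,k}$ be empty. These sets are deterministic, and Markov's inequality gives $p(E_{u,k})\le e^k/N$. We claim that
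$$\Pr(T\ge1,\ X\in E_{U,\Lambda})\le26\,\theta B^5=\frac1{2B^2}. \tag{10}$$

For each $t\ge1$, let $G_t$ consist of $t$, all records below level $t$, and the decoys at level $t$. On $\{T=t\}$ we have $U=(G_t,F_t)$. The variable $G_t$ is independent of $J$ given $(D,Z_{t-1})$, and $(G_t,F_t)$ is independent of $J$ given $(D,Z_t)$. Over all $t$, the number of possible values $g$ of $G_t$ is at most $Be^{4B^2M}\le e^{5B^3K}$.

Fix $k$ and put $c=2e^k+4B$. For a set $\mathcal S$ of records, let $\#(g,\mathcal S)$ count the indices $j$ with
$$x^j\in\bigcup_{F\in\mathcal S}E_{(g,F),k}.$$
This count is binomial with mean at most $e^k|\mathcal S|$, so $\mathbb Ee^{\#(g,\mathcal S)}\le e^{2e^k|\mathcal S|}$. Define
$$W=\max_{g,\mathcal S}\big[\#(g,\mathcal S)-c|\mathcal S|\big].$$
Then
$$\mathbb Ee^W\le e^{5B^3K}\sum_{\mathcal S}e^{-4B|\mathcal S|}\le e^{5B^3K}\big(1+e^{-4B}\big)^{e^{4B}}\le e^{5B^3K+1},$$
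so $\mathbb EW\le5B^3K+1$.

For each $g$, choose $\mathcal S_g$ to maximize $\#(g,\mathcal S)-2c|\mathcal S|$. Let $A_g$ be the set of indices counted by $\#(g,\mathcal S_g)$. Comparison with the empty set gives $|A_g|\ge2c|\mathcal S_g|$. The definition of $W$ gives $|A_g|\le W+c|\mathcal S_g|$. Together these imply $|A_g|\le2W$. By maximality, for every record $F$, at most $2c$ indices outside $A_g$ have $x^j\in E_{(g,F),k}$.

On the event $\{T=t,\ \Lambda=k,\ X\in E_{U,k}\}$, one of the following holds.

- The index $J$ lies in $A_{G_t}$, and $\mu_{t-1}(J)\le\theta/K$.
- The index $J$ lies in a set of size at most $2c$ determined by $(D,G_t,F_t)$, and $\mu_t(J)\le\theta e^{-k}$.

By the two conditional independence statements above, this event has probability at most
$$\frac{2\theta}K\,\mathbb EW+2c\,\theta e^{-k}\le\theta(10B^3+5+8B)\le13\,\theta B^3.$$
There are $B$ choices of $t$ and at most $2B$ choices of $k$. This proves Eq. 10.

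**Step 5: applying the bottleneck.** Let $\widetilde U$ equal a new symbol $\bot$ if $T=0$ or $X\in E_{U,\Lambda}$, and let $\widetilde U=U$ otherwise. The chain $\widetilde U-X-Y$ is still Markov. For $q=\frac12P_U+\frac12\delta_\bot$,
$$I(\widetilde U;X)\le\mathbb E\log\frac{P(\widetilde U\mid X)}{q(\widetilde U)}\le\log N-\mathbb E\Lambda+\log2. \tag{11}$$
Indeed, the ratio is at most $2Ne^{-\Lambda}$ when $\widetilde U\ne\bot$. When $\widetilde U=\bot$, it is at most $2\le2Ne^{-\Lambda}$.

Set $\Psi(\bot,y)=0$. By Eq. 10 and $\Psi\le2B^2$,
$$\mathbb E\Psi(\widetilde U,Y)\ge\mathbb E\Psi(U,Y)-1.$$
Summing Eq. 9 over the possible values of $T$ gives $\mathbb Ee^{\Psi(\widetilde U,y)}\le B+1$ for every fixed $y$. Eqs. 5 and 8 now yield
$$\mathbb E\sum_{l\le T}\Delta_l\le I(\widetilde U;Y)+\log(B+1)+2. \tag{12}$$
By Eqs. 11 and 3, and since $\Lambda\le\log K$,
$$I(\widetilde U;Y)\le\mathrm{IB}\big(\log(N/K)\big)+\log K-\mathbb E\Lambda+\log2. \tag{13}$$
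Combine Eqs. 6, 7, 12 and 13. The terms $\mathbb E\Lambda$ cancel, and the remaining additive error is
$$5+\log(52B^7)+\log(B+1)+\log2\le8\log B+11.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We first transfer a population bound to the sampled source.

**Lemma 1.** *Suppose finite-valued subviews are generated from $X$ by a kernel that does not depend on $D$. Put $w(x,z)=p(Z_{l-1}=z\mid x)/p(Z_{l-1}=z)$. Suppose that $\phi_l$ is bounded, does not depend on $D$, and satisfies $\phi_l\le b$ and $\mathbb E_{p(y\mid z_{l-1})}e^{\phi_l(z_l,y)}\le a$ for all $z_l$. With $K$ candidates,*
$$\mathbb E_DI_l\ge\mathbb E\phi_l(Z_l,Y)-\mathbb E\log\Big(a+\frac{e^b}K+\frac{2e^b\,w(X,Z_{l-1})}N\Big),$$
*where the right side is evaluated under the population.*

*Proof.* Write $w_i=w(x^i,Z_{l-1})$ and $\beta_i=\mathbb E_{p(y\mid x^i)}e^{\phi_l(Z_l,y)}$. Let
$$H=\frac1N\sum_iw_i=\frac{p_D(Z_{l-1})}{p(Z_{l-1})}.$$
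Then $\mathbb E\log H\ge0$, since it is an average KL divergence. The negatives have law $\sum_iw_i\,p(y\mid x^i)/(NH)$. By Jensen's inequality, the expected logarithm of the denominator in Eq. 2 is at most
$$\mathbb E\log\Big[\frac1N\sum_iw_i\big(e^b/K+\beta_i\big)\Big]-\mathbb E\log H.$$
Given $(J,X,Z_l)$, the items with $i\ne J$ are i.i.d. from $p(x)$. For these items, $\mathbb Ew_i=1$ and $\mathbb Ew_i\beta_i\le a$. The summand with $i=J$ is at most $2e^bw_J$. A second application of Jensen's inequality finishes the proof. $\blacksquare$

**Part 1.** The upper bounds follow from Eq. 1 and the $\log K$ ceiling. For the lower bounds, let $K'$ be the number of candidates. Use the critic $\log[p(y\mid x)/p(y)]$, clipped to $[0,b]$ with $b=\log\min\{K',N\}$. Lemma 1 applies with $w=1$ and $a=2$, and its penalty is at most $\log5$. By the law of large numbers, the critic has mean $\min\{nI_*,b\}+o(n)$. The class contains one function for each $x$, so its budget is $O(n)$.

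**Part 2.** We use the standard tensorization argument. Given $U-X-Y$, set $U_i=(U,X_1,\dots,X_{i-1})$, where subscripts denote coordinates. Then $U_i-X_i-Y_i$ is Markov, and
$$I(U;X)=\sum_iI(U_i;X_i),\qquad I(U;Y)\le\sum_iI(U_i;Y_i).$$
Concavity gives
$$\mathrm{IB}(r)\le n\,\mathrm{IB}_*(r/n). \tag{14}$$
Increase the budget to at least $\log N$ if necessary, apply Theorem 1 and Eq. 1, and divide by $n$. The curve $\mathrm{IB}_*$ is continuous by Eq. 3, so the limit is at most $C(R,\kappa)$.

**Part 3.** Fix $\varepsilon\in(0,1)$. By continuity, there is a finite single-coordinate channel $X_1\to U_1$ with
$$I(U_1;X_1)<R-\kappa,\qquad I(U_1;Y_1)\ge\mathrm{IB}_*(R-\kappa)-\varepsilon.$$
Apply it independently to each coordinate, obtaining $U=(U_1,\dots,U_n)$. Let $Z_l=(U_1,\dots,U_l)$ for $l\le n$, and let $Z_{n+1}=(U,X)$.

At each level, $\log w$ is a sum of at most $n$ bounded i.i.d. variables with mean $I(U_1;X_1)$. By Hoeffding's inequality, $Kw/N$ is exponentially small except on an event of exponentially small probability. Since $\log w=O(n)$ always,
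$$\mathbb E\log(1+2Kw/N)=o(1)\quad\text{uniformly in }l. \tag{15}$$

For $l\le n$, use
$$\phi_l=\log\Big[(1-\varepsilon)\frac{p(y_l\mid u_l)}{p(y_l)}+\varepsilon\Big].$$
Here $a=1$ and $b$ is constant. Concavity of the logarithm gives $\mathbb E\phi_l\ge(1-\varepsilon)I(U_1;Y_1)$. Since $K\to\infty$, Lemma 1 and Eq. 15 show that each of these levels contributes at least $(1-\varepsilon)I(U_1;Y_1)-o(1)$.

At the last level, use $\log[p(y\mid x)/p(y\mid u)]$, clipped to $[0,\log K]$. Now $a=2$ and $b=\log K$, so the penalty is $O(1)$. This level contributes at least
$$n\min\{I_*-I(U_1;Y_1),\ \kappa\}-o(n).$$
The total rate is at least $C(R,\kappa)-\varepsilon(1+I_*)$. The critics are indexed by $(l,u_l)$ or by $(u,x)$, so the budget is $O(n)$. $\blacksquare$

### A.3 Proof of Theorem 3

**Part 1.** Choose the vectors $\omega_l$ successively, and let $Z_l$ consist of the first $l$ hash bits. At level $l$, let $\widetilde Y\sim p(y\mid Z_{l-1})$ be the negative. Applying Eq. 5 conditionally on $(X,Z_{l-1})$ gives
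$$\mathbb E\big[\psi(X,\widetilde Y)-\log\mathbb E_{Y'}e^{\psi(X,Y')}\big]\le I(Z_{l-1};Y)\le(l-1)\log2.$$
Subtracting this from $I_\infty(\psi)\ge V$ gives
$$\mathbb E\langle f(X),g(Y)-g(\widetilde Y)\rangle\ge\gamma_l:=\tau\big(V-(l-1)\log2\big).$$
The number $\gamma_l$ is positive for $l\le\lceil V/\log2\rceil$.

Draw $\omega$ uniformly from the sphere of radius $\sqrt d$. For a unit vector $f$ and any vector $h$,
$$\mathbb E\big[\operatorname{sign}\langle\omega,f\rangle\,\langle\omega,h\rangle\big]=c_d\langle f,h\rangle,\qquad \mathbb E\langle\omega,h\rangle^2=\|h\|^2.$$
Writing a standard Gaussian vector $G$ as its length times its direction shows that $c_d=\sqrt{2/\pi}\,\sqrt d/\mathbb E\|G\|\ge\sqrt{2/\pi}$.

Use the critic $\eta\operatorname{sign}\langle\omega,f(x)\rangle\langle\omega,g(y)\rangle$ with $\eta=c_d\gamma_l/2$. Let $S$ be the score of $Y$ minus the score of $\widetilde Y$. Averaging also over $\omega$, we have $\mathbb ES\ge\eta c_d\gamma_l$ and $\mathbb ES^2\le4\eta^2$. Since
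$$\log\frac2{1+e^{-S}}=\frac S2-\log\cosh\frac S2\ge\frac S2-\frac{S^2}8,$$
the mean value of the level is at least $c_d^2\gamma_l^2/8\ge\gamma_l^2/(4\pi)$. Fix an $\omega_l$ that attains at least this value. Comparing the sum with an integral gives
$$I_{\mathrm{DEMI}}\ge\frac1{4\pi}\sum_l\gamma_l^2\ge\frac{\tau^2V^3}{12\pi\log2}\ge\frac{\tau^2V^3}{27}.$$

**Part 2.** Put $\alpha=1/(\tau n)$ and $\rho=\tanh\alpha$. The assumptions give
$$\alpha\le9\tau V<0.3,\qquad 8V\le n\alpha^2\le9V,\qquad 0.9\,\alpha^2\le\rho^2\le\alpha^2.$$
Take $X$ uniform on $\{\pm1\}^n$, with $p(y\mid x)=\prod_i(1+\rho x_iy_i)/2$. Set $N=\lceil e^{n\rho^2}\rceil$, so that $\log N\le10V\le B$.

For one coordinate, let $m=\mathbb E[X_1\mid U]$. Then $I(U;X_1)=\mathbb E\,\chi(m)$ and $I(U;Y_1)=\mathbb E\,\chi(\rho m)$, where
$$\chi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$
We have $\chi(\rho t)\le\rho^2\chi(t)$. With Eq. 14, this recovers the classical bound $\mathrm{IB}(r)\le\rho^2r$ (Ahlswede & Gács, 1976). In particular,
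$$\mathrm{IB}(\log N)\le810\,\tau^2V^3.$$

Let $\Gamma(D)\ge0$ be the supremum of $I_{\mathrm{DEMI}}$ over the allowed decompositions. There are finitely many datasets, so a nearly optimal decomposition can be selected for each. Theorem 1, or Eq. 1 if $K>N$, gives
$$\mathbb E\Gamma\le810\,\tau^2V^3+\log K+8\log B+11.$$
By Markov's inequality, $\Gamma$ is at most twice this bound with probability at least $1/2$.

It remains to evaluate $\psi=\alpha\langle x,y\rangle$. Up to an additive constant, it equals $\imath(x,y)=\sum_i\log(1+\rho x_iy_i)$. For every $x$,
$$\mathbb E[\imath(x,Y)\mid X=x]=n\chi(\rho)\ge n\rho^2/2\ge3.6V.$$
Define
$$\Xi(D)=\frac1{N^2}\sum_{i,j}\mathbb E_{p(y\mid x^j)}e^{\imath(x^i,y)}.$$
Each off-diagonal term has mean one, and each diagonal term equals $(1+\rho^2)^n\le N$. Thus $\mathbb E\Xi\le2$, and $\Xi\le6$ with probability at least $2/3$. On that event, Jensen's inequality gives
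$$I_\infty(\psi)\ge3.6V-\log6\ge V.$$
The two events have probabilities summing to more than one, so some dataset lies in both. Its sampled source has the required properties. $\blacksquare$
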